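\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathfrak b}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[Long products from the $\beta$-Laguerre ensemble]{On the largest eigenvalues of long products from the $\beta$-Laguerre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We find the joint limit law of the largest eigenvalues of a product of independent $n\times n$ tridiagonal $\beta$-Laguerre matrices. The number of factors may grow with $n$, and each factor has its own parameters. If the smallest $\beta$ is much larger than $n^{-2/3}$ and an explicit effective parameter tends to $\beta_0\in(0,\infty)$, the limit is the Airy$_{\beta_0}$ process. The exponent $2/3$ is sharp. For identically distributed factors with fixed $\beta$ and polynomially bounded aspect ratio, the limit is Gaussian whenever the number of factors tends to infinity, at any rate.
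\end{abstract}
\maketitle

\section{Introduction}
The top of the spectrum of a product of random matrices has mostly been studied in two settings. In fixed dimension, central limit theorems for long products of positive matrices go back to Furstenberg and Kesten \cite{FK}; see \cite{XGL} for the spectral radius. In growing dimension, the singular values of products of invariant matrices are well studied. For complex Ginibre factors the largest one passes from Tracy-Widom to Gaussian fluctuations when the number of factors is comparable to the dimension \cite{LWZ,LWW}, and a related model for general $\beta$ is treated in \cite{Ahn}. This paper concerns products of tridiagonal matrices, which have no such invariance.

For $\beta>0$ and real $\kappa\ge n$, the $\beta$-Laguerre ensemble has density proportional to
\begin{equation}\label{density}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{\frac\beta2(\kappa-n+1)-1}e^{-\frac\beta2\lambda_i}.
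\end{equation}
Dumitriu and Edelman \cite{DE} realized it as the spectrum of a tridiagonal matrix, recalled in section 2.1. Confirming a prediction of \cite{ES}, Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that the rescaled largest eigenvalues converge to the Airy$_\beta$ process $(-\Lambda_i^\beta)_{i\ge1}$. Here $\Lambda_1^\beta<\Lambda_2^\beta<\cdots$ are the Dirichlet eigenvalues on $[0,\infty)$ of
\[
H_\beta=A+\frac2{\sqrt\beta}\bb',\qquad A=-\frac{d^2}{dx^2}+x,
\]
and $\bb$ is a Brownian motion. The law of $-\Lambda_1^\beta$ is denoted $TW_\beta$. The closest work to ours is that of Gelbaum \cite{G}, who obtained a limit $TW_{\beta_0}$, with $\beta_0\neq\beta$, for the largest eigenvalue of a product of two independent such matrices with a common fixed $\beta$ and $\kappa=O(n)$. We know of no result on this limit for more factors. High powers of a single tridiagonal matrix are treated in \cite{GS,GL}.

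Let $X_1,\dots,X_M$ be independent $n\times n$ tridiagonal Laguerre matrices with parameters $\beta_j>0$ and $\kappa_j\ge n$. The number $M$ and all the parameters may depend on $n$. The eigenvalues $\lambda_{n,1}>\dots>\lambda_{n,n}$ of $X_M\cdots X_1$ are positive and simple. Put
\[
\mu_j=(\sqrt n+\sqrt{\kappa_j})^2,\qquad \hat\mu_j=n+\kappa_j+\frac2{\beta_j}\,\E\chi_{\beta_jn}\,\E\chi_{\beta_j\kappa_j},
\]
\[
D=\sum_{j=1}^M\frac{\sqrt{n\kappa_j}}{\mu_j},\qquad V=\sum_{j=1}^M\frac1{\sqrt{n\kappa_j}},\qquad t_n=D^{\frac13}V^{\frac23},\qquad \hat\beta_n=\frac{DV}{\sum_j(\beta_j\mu_j)^{-1}},
\]
and rescale the eigenvalues by
\[
\xi_{n,i}=\frac1{t_n}\log\frac{\lambda_{n,i}}{\hat\mu_1\cdots\hat\mu_M}.
\]

\begin{thm}\label{main}
Suppose that $n^{2/3}\min_j\beta_j\to\infty$ and $\hat\beta_n\to\beta_0\in(0,\infty)$. Then $t_n\to0$, and for every $k$
\begin{equation}\label{airy}
(\xi_{n,1},\dots,\xi_{n,k})\stackrel d\to(-\Lambda^{\beta_0}_1,\dots,-\Lambda^{\beta_0}_k).
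\end{equation}
In particular
\[
\frac{\lambda_{n,1}-\hat\mu_1\cdots\hat\mu_M}{t_n\,\hat\mu_1\cdots\hat\mu_M}\stackrel d\to TW_{\beta_0}.
\]
If $n^{1/3}\min_j\beta_j\to\infty$, each $\hat\mu_j$ may be replaced by $\mu_j$.
\end{thm}

There is no further condition on $M$ or on the ratios $\kappa_j/n$. When all $\beta_j$ equal $\beta$ we have $\beta\le\hat\beta_n\le M\beta$, the upper bound by Chebyshev's sum inequality. For identically distributed factors $\hat\beta_n=M\beta$.

The setting of \cite{G} is $M=2$, $\beta_1=\beta_2=\beta$ and $\kappa_j=O(n)$, where we get
\[
\frac{\hat\beta_n}\beta=1+\frac{\kappa_1\mu_2+\kappa_2\mu_1}{\sqrt{\kappa_1\kappa_2}\,(\mu_1+\mu_2)}.
\]
This agrees with the first expression in \cite[(2.8)]{G}. Two formulas printed there need correction. The closed form in (2.8) has $\mu_1$ and $\mu_2$ interchanged, and the scale in the theorem should be $t_n\mu_1\mu_2$, which has order $n^{4/3}$ rather than $n^{2/3}$.

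The exponent $2/3$ in Theorem \ref{main} cannot be improved.

\begin{thm}\label{sharp}
Let the factors have common parameters $\beta,\kappa$ with $n\beta\to\infty$, and suppose $t_n\not\to0$. Then there are no $c\in\R$ and $\beta_0\in(0,\infty)$ such that $(\xi_{n,i})_{i\le k}\stackrel d\to(c-\Lambda_i^{\beta_0})_{i\le k}$ for every $k$.

Consequently, if $\kappa=O(n)$, $M=o(n)$ and $\beta=\beta_0/M$, then \eqref{airy} holds for every $k$ if and only if $M=o(n^{2/3})$.
\end{thm}

Our last result covers, in particular, a fixed $\beta$ and $M\to\infty$ arbitrarily slowly or quickly. Let $\alpha_i$ and $\phi_i$ be the eigenvalues and normalized eigenfunctions of $A$, so that the $-\alpha_i$ are the zeros of the Airy function.

\begin{thm}\label{gauss}
Fix $\gamma\in(0,1)$. Let the factors have common parameters with $\beta\ge n^{-2/3+\gamma}$ and $n\le\kappa\le n^{1/\gamma}$, and suppose $M\beta\to\infty$. Let $\bar\xi_{n,i}$ be a median of $\xi_{n,i}$. Then $\bar\xi_{n,i}\to-\alpha_i$, and for every $k$
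\[
\Big(\sqrt{M\beta}\,(\xi_{n,i}-\bar\xi_{n,i})\Big)_{i\le k}\stackrel d\to\Big(2\int_0^\infty\phi_i^2\,d\bb\Big)_{i\le k}.
\]
\end{thm}

This Gaussian vector is known from the large $\beta$ limit of a single matrix \cite{DE2,EPS,GK}.

The idea that the product behaves at the edge like the sum of its factors is Gelbaum's. He bounds the one cross term pathwise, within the variational scheme of \cite{RRV}. For a long product we use cancellation between the cross terms, through the polynomial chaos expansion familiar from directed polymers \cite{AKQ,CSZ}. Since the product is not symmetric, we prove norm convergence of resolvents in place of a min-max argument.

Section 2 contains the proof of Theorem \ref{main}, section 3 the proofs of the other two theorems, and section 4 some open questions.

\section{Proof of Theorem \ref{main}}
\subsection{The tridiagonal factors}
Let $\chi_\alpha$ have density proportional to $x^{\alpha-1}e^{-x^2/2}$ on $(0,\infty)$. Let $B_j$ be the lower bidiagonal matrix with independent entries
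\[
B_j(l,l)=a_{j,l}\sim\beta_j^{-1/2}\chi_{\beta_j(\kappa_j-l+1)},\qquad B_j(l+1,l)=b_{j,l}\sim\beta_j^{-1/2}\chi_{\beta_j(n-l)}.
\]
The eigenvalues of $X_j=B_j^TB_j$ have density \eqref{density}, see \cite{DE}. The diagonal entries of $X_j$ are $a_{j,l}^2+b_{j,l}^2$, with $b_{j,n}=0$, and its off-diagonal entries are $b_{j,l}a_{j,l+1}$. Thus the entries on any one of the three diagonals are independent.

Every minor of $B_j$ is zero or a product of distinct entries. By the Cauchy-Binet formula, any product of the $X_j$ is totally nonnegative. It is also nonsingular, with positive entries next to the diagonal. By the Gantmacher-Krein theorem \cite[Chapter II]{GaK}, such a matrix has positive simple eigenvalues.

Put $g(\alpha)=\E\chi_\alpha=\sqrt2\,\Gamma(\frac{\alpha+1}2)/\Gamma(\frac\alpha2)$ and $g(0)=0$. Then
\begin{equation}\label{g}
\frac{\alpha g'(\alpha)}{g(\alpha)}=\int_0^1\frac{\alpha u^{\alpha-1}}{1+u}\,du\in[\tfrac12,1].
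\end{equation}
As $\alpha\to\infty$ this ratio tends to $\frac12$, and $\Var\chi_\alpha=\alpha-g(\alpha)^2\to\frac12$. Every moment of $|\chi_\alpha-\sqrt\alpha|$ is bounded uniformly in $\alpha>0$. This follows from $|\chi_\alpha-\sqrt\alpha|\le|\chi_\alpha^2-\alpha|/\sqrt\alpha$ for $\alpha\ge1$, and from stochastic monotonicity for $\alpha<1$.

\subsection{Notation and setup}
Throughout we assume $n\min_j\beta_j\to\infty$, which holds in all three theorems, and we take $n$ large. Constants in $\lesssim$ and $\asymp$, and all $o(1)$ terms, are uniform in $j$. They may depend on fixed data, such as a test function or the order of a moment. We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_p=(\E\|Z\|_{HS}^p)^{1/p}$.

We use the following facts from \cite[sections 2--3]{RRV}. Almost surely the form of $H_\beta$ is continuous on the form domain of $A$, and coercive there after adding a multiple of the $L^2$ inner product. Its eigenvalues $\Lambda_i^\beta$ are simple and are given by the variational principle. Hence this form equals $\<A^{1/2}f,(I+\beta^{-1/2}W)A^{1/2}f\>$ for a bounded symmetric operator $W$, whose matrix in the basis $(\phi_i)$ is
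\[
W(i,i')=\frac2{\sqrt{\alpha_i\alpha_{i'}}}\int_0^\infty\phi_i\phi_{i'}\,d\bb .
\]

Write $t=t_n$, $r_j=\sqrt{n/\kappa_j}$ and $m=(D/V)^{1/3}$. Since $D=\sum r_j/(1+r_j)^2$ and $V=\sum r_j/n$, we have $n/4\le m^3\le n$ and $t=D/m^2=Vm$. Define
\[
s_j=\frac{mr_j}n,\qquad\nu_j=\frac1{m\beta_j\mu_j},\qquad\epsilon^2=\sum_j\nu_j,\qquad\eta=\max_j\frac{\nu_j}{s_j},\qquad\delta=\epsilon\sqrt\eta.
\]
One may think of $s_j$ as the duration of the $j$th factor and of $\nu_j$ as its variance. We have
\begin{equation}\label{params}
\sum_js_j=t,\qquad s_j\le m^{-2},\qquad\epsilon^2=\frac{t^2}{\hat\beta_n}\le\eta t,\qquad\eta\le\frac1{m^2\min_j\beta_j}.
\end{equation}
Let
\[
Y_j=X_j/\hat\mu_j,\qquad\bar Y_j=\E Y_j=I-T_j,\qquad N_j=Y_j-\bar Y_j,\qquad P=Y_M\cdots Y_1.
\]
As $\hat\mu_j\sim\mu_j\asymp\kappa_j$, the moment bounds of section 2.1 give, for every $p\ge2$,
\begin{equation}\label{entries}
\|N_j(l,l')\|_p^2\lesssim m\nu_j.
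\end{equation}
For $j'\le j$ put
\[
U_{j,j'}=\bar Y_j\cdots\bar Y_{j'+1},\qquad\tau_{j,j'}=m^{-2}+s_{j'+1}+\dots+s_j,
\]
with $U_{j,j}=I$, and let $U=U_{M,0}=\E P$.

Finally let $A_n=t^{-1}\sum_jT_j$. We denote its eigenvalues, in increasing order, by $\alpha_{n,i}$, its unit eigenvectors by $\phi_{n,i}$, and its spectral projection for $[0,L]$ by $\Pi_L$. The \emph{interpolant} of $v\in\R^n$ is the piecewise linear function with value $\sqrt m\,v_l$ at $l/m$, where $v_l=0$ for $l\notin[1,n]$. The \emph{sample} of $f\in C_c^\infty(0,\infty)$ is the vector $f_n=(m^{-1/2}f(l/m))_{l\le n}$.

\subsection{Outline of the proof}
We must find the smallest eigenvalues of $Q_n=(I-P)/t$. The natural size of $Q_n$ is that of $K=\min(A_n,1/t)$, defined by functional calculus, so we write
\begin{equation}\label{Q}
Q_n=K^{1/2}\big(J_n-\hat\beta_n^{-1/2}W_n\big)K^{1/2},
\end{equation}
where
\[
J_n=K^{-1/2}\,\frac{I-U}t\,K^{-1/2},\qquad W_n=K^{-1/2}\,\frac{P-U}\epsilon\,K^{-1/2}.
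\]
We embed $\R^n$ in $L^2[0,\infty)$ by $\phi_{n,i}\mapsto\phi_i$. On the orthogonal complement we extend $J_n$ by the identity, and $W_n$ and the powers of $K$ by zero.

Lemma \ref{mean} describes the mean factors. Lemma \ref{J} shows that $J_n^{-1}\to I$ strongly. Lemmas \ref{chaos} and \ref{noise} show that $W_n\to W$ in law for the operator norm. Together these give the convergence of the resolvent of $Q_n$.

\subsection{Convergence}
\begin{lem}\label{mean}
\begin{enumerate}
\item[(a)] The matrix $\bar Y_j$ has nonnegative entries and row sums at most one, and $0\le T_j\le I$. Moreover $\<v,T_jv\>\asymp s_j\<v,A_nv\>$ and
\[
\<v,A_nv\>\asymp m^2\sum_{l=0}^n(v_{l+1}-v_l)^2+\sum_{l=1}^n\frac lmv_l^2.
\]
\item[(b)] We have $\alpha_{n,i}\to\alpha_i$. With a suitable sign, the interpolant of $\phi_{n,i}$ tends to $\phi_i$ in $L^2$ and uniformly. For $f\in C_c^\infty(0,\infty)$ we have $|T_jf_n|\lesssim s_j$.
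\item[(c)] We have $|\Pi_Le_l|^2\lesssim\sqrt L/m$ and $\rank\Pi_L\lesssim L^{3/2}$. In particular $\alpha_{n,i}\gtrsim i^{2/3}$, uniformly in $i$.
\item[(d)] The rows and columns of $U_{j,j'}$ have squared norm $\lesssim m^{-1}\tau_{j,j'}^{-1/2}$, and $\|U_{j,j'}\|_{HS}^2\lesssim\tau_{j,j'}^{-3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We drop the index $j$. For $0\le l\le n$ let $d_l=g(\beta(n-l))g(\beta(\kappa-l))/(\beta\hat\mu)$. Then $\bar Y(l,l+1)=d_l$, and the choice of $\hat\mu$ gives $\bar Y(l,l)=1-2d_0-(2l-1)/\hat\mu$. Hence
\begin{equation}\label{form}
\<v,Tv\>=\sum_{l=0}^nd_l(v_{l+1}-v_l)^2+\sum_{l=1}^nu_lv_l^2,\qquad u_l=\frac{2l-1}{\hat\mu}+2d_0-d_{l-1}-d_l,
\end{equation}
and the $l$th row sum of $\bar Y$ is at most $1-u_l$. We have $d_0\sim r/(1+r)^2$ and $d_0\le\frac14$. By \eqref{g},
\[
(1-l/n)^2\le d_l/d_0\le(1-l/n)^{1/2}.
\]
Therefore $u_l\asymp rl/n$ and $d_l\lesssim r$ for all $l$, while $d_l\asymp r$ for $l\le n/2$. For $l>n/2$ the terms $r(v_{l+1}-v_l)^2$ are controlled by the second sum in \eqref{form}. So $\<v,T_jv\>/s_j$ is comparable to the expression in (a), and summing over $j$ gives both comparisons. Also $T\le I$, because $Y$ is positive definite.

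(b) For fixed $x_0$ and $l\le x_0m$, \eqref{g} gives uniformly
\[
d_l\sim\frac r{(1+r)^2},\qquad d_{l-1}-d_l\sim\frac{d_0}2\Big(\frac1n+\frac1\kappa\Big),\qquad u_l\sim\Big(l-\frac12\Big)\frac rn.
\]
The bound on $|T_jf_n|$ follows by Taylor's formula. In the same range of $l$, the two coefficients in the form of $A_n$ are asymptotic to $m^2$ and $(l-\frac12)/m$. Thus $\<f_n,A_nf_n\>\to\<f,Af\>$ for $f$ in the form core $C_c^\infty(0,\infty)$.

Conversely, take unit vectors with $\<v,A_nv\>$ bounded. By (a) their interpolants are bounded in $H^1_0\cap L^2(x\,dx)$. A subsequence converges in $L^2$, uniformly, and weakly in $H^1$. All terms in \eqref{form} are nonnegative, so the form of $A$ at the limit is at most the lower limit of $\<v,A_nv\>$ along the subsequence. The min-max principle for the symmetric matrix $A_n$ now gives $\alpha_{n,i}\to\alpha_i$. The eigenvectors converge by induction on $i$, since the $\alpha_i$ are simple.

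(c) A unit vector $v$ in the range of $\Pi_L$ satisfies $v_l^2\le2|v|\,|\nabla v|\lesssim\sqrt L/m$, where $\nabla$ is the difference operator. This is the first bound. By (a), $\sum_l(l/m)\Pi_L(l,l)\lesssim L\Tr\Pi_L$. Hence half of the trace comes from $O(Lm)$ sites, each contributing $O(\sqrt L/m)$.

(d) Entrywise, $\bar Y_j$ is dominated by convolution on $\mathbb Z$ with $(d_0,1-2d_0,d_0)$. The symbol of this convolution lies in $[0,e^{-cr_jx^2}]$ for $|x|\le\pi$. Since $r_j\asymp m^2s_j$, Plancherel's identity gives the first bound. By Horn's inequalities \cite[section 3.3]{HJ}, the singular values of a product are log-majorized by the products of the ordered singular values of its factors. With (a) and (c) this gives
\[
\|U_{j,j'}\|_{HS}^2\le\sum_{i=1}^n\exp\big(-ci^{2/3}(s_{j'+1}+\dots+s_j)\big)\lesssim\tau_{j,j'}^{-3/2}.\qedhere
\]
\end{proof}

If $t\to0$, then (b) and (c) show that $K^{-1/2}$ converges in norm to the compact operator $A^{-1/2}$.

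\begin{lem}\label{J}
For all $v\in\R^n$,
\begin{equation}\label{move}
|U_{j,j'}v-v|^2\le t\<v,A_nv\>,\qquad|U_{j,j'}^Tv-v|^2\le t\<v,A_nv\>.
\end{equation}
There is $c_0\in(0,1]$, independent of $n$, such that $\<x,J_nx\>\ge c_0|x|^2$ for all real $x$. If $t\to0$, then $J_n^{-1}\to I$ strongly.
\end{lem}

\begin{proof}
The vectors $w_j=U_{j,j'}v-v$ satisfy $w_j=(I-T_j)w_{j-1}+T_j(-v)$. Convexity of the square, applied in an eigenbasis of $T_j$, gives $|w_j|^2\le|w_{j-1}|^2+\<v,T_jv\>$. Summing proves the first bound in \eqref{move}. The second follows by reversing the order of the factors.

Next let $v_j=U_{j,0}v$ and $\mathcal E=\sum_j\<v_{j-1},T_jv_{j-1}\>$. Since $I-\bar Y_j^2\ge T_j$,
\[
\mathcal E\le|v|^2-|Uv|^2\le2\<v,(I-U)v\>.
\]
The matrix $G=tK$ commutes with $A_n$ and satisfies $0\le G\le I$. Lemma \ref{mean}(a) therefore gives $\<Gx,T_jGx\>\lesssim\<x,T_jx\>$. By Cauchy-Schwarz,
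\[
\<v_{j-1},Gv_{j-1}\>-\<v_j,Gv_j\>\le2\<Gv_{j-1},T_jv_{j-1}\>\lesssim\<v_{j-1},T_jv_{j-1}\>.
\]
Hence $\<v,Gv\>\le t\<v_j,A_nv_j\>+C\mathcal E$ for every $j$. Since $\sum_js_j\<v_{j-1},A_nv_{j-1}\>\lesssim\mathcal E$, some $j$ has $t\<v_j,A_nv_j\>\lesssim\mathcal E$. Thus $t\<v,Kv\>\lesssim\<v,(I-U)v\>$, which is the lower bound on $J_n$. In particular $\|J_n^{-1}\|\le1/c_0$.

Now let $t\to0$ and $f\in C_c^\infty(0,\infty)$. The vectors
\[
y_n=t^{-1}(I-U)f_n=t^{-1}\sum_jU_{M,j}T_jf_n
\]
are bounded by Lemma \ref{mean}(b). By \eqref{move}, $\<\phi_{n,i},y_n\>=\alpha_{n,i}\<\phi_{n,i},f_n\>+O(\sqrt t)$. So $y_n\to Af$ weakly. Likewise $Kf_n\to Af$ weakly, as $|Kf_n|\le|A_nf_n|\lesssim1$. Applying $K^{-1/2}$, we see that both $K^{-1/2}y_n$ and $K^{1/2}f_n$ tend to $A^{1/2}f$ in norm. Since $J_n^{-1}K^{-1/2}y_n=K^{1/2}f_n$, we get $J_n^{-1}A^{1/2}f\to A^{1/2}f$. The vectors $A^{1/2}f$ are dense, which completes the proof.
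\end{proof}

We expand $F=P-U$ as $\sum_{q\ge1}F_q$, where
\[
F_q=\sum_{j_1<\dots<j_q}U_{M,j_q}N_{j_q}U_{j_q-1,j_{q-1}}\cdots N_{j_1}U_{j_1-1,0}.
\]

\begin{lem}\label{chaos}
For each $p\ge2$ there is a constant $C$ such that, for all $q\ge1$, all $L,L'\ge1$ and all $l$,
\begin{align*}
\|\Pi_LF_q\Pi_{L'}\|_p^2&\le C^q\epsilon^2\delta^{q-1}L^{1/2}L'^{3/2},&\|F_q\Pi_L\|_p^2&\le(C\delta)^qL^{3/2},\\
\|F_q\|_p^2&\le(C\delta)^qt^{-3/2},&\|e_l^TF_q\|_p^2&\le(C\delta)^qm^{-1}t^{-1/2}.
\end{align*}
The same bounds hold for $F_q^T$.
\end{lem}

\begin{proof}
We first claim that, for every $j'$,
\begin{equation}\label{timesum}
\sum_{j>j'}\nu_j\tau_{j-1,j'}^{-1/2}+\sum_{j\le j'}\nu_j\tau_{j',j}^{-1/2}\lesssim\delta.
\end{equation}
In the first sum $\tau_{j-1,j'}\ge x_j:=s_{j'+1}+\dots+s_j$. Since $\nu_j\le\eta s_j$, the terms with $x_j\le x$ contribute at most $2\eta\sqrt x$. The others contribute at most $\epsilon^2/\sqrt x$. Take $x=\epsilon^2/\eta$. The second sum is symmetric.

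Let $S_j$ be deterministic matrices and let $Z_j$ depend only on the first $j-1$ factors. Split $N_j$ into its three diagonals. For each diagonal, the terms $N_j(l,l')(S_je_l)(e_{l'}^TZ_j)$, ordered lexicographically in $(j,l)$, are martingale differences. Burkholder's inequality in Hilbert space, in the form $\|\sum d_\iota\|_p^2\le C_p\sum\|d_\iota\|_p^2$, and \eqref{entries} give
\[
\Big\|\sum_jS_jN_jZ_j\Big\|_p^2\le C\sum_jm\nu_j\sum_{|l-l'|\le1}|S_je_l|^2\,\|e_{l'}^TZ_j\|_p^2.
\]
Iterating, we find for deterministic $S,S'$ that
\begin{equation}\label{iterate}
\|SF_qS'\|_p^2\le C^q\sum_{j_1<\dots<j_q}m^q\nu_{j_1}\cdots\nu_{j_q}\,\mathbf 1^TG_q\Theta G_{q-1}\cdots\Theta G_0\mathbf 1.
\end{equation}
Here $\Theta$ is the tridiagonal matrix of ones. With $j_0=0$ and $j_{q+1}=M+1$, the matrix $G_h$ is the entrywise square of $U_{j_{h+1}-1,j_h}$, after multiplication by $S$ on the left if $h=q$ and by $S'$ on the right if $h=0$. Put $\tau_h=\tau_{j_{h+1}-1,j_h}$.

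For any $h$, the matrix product in \eqref{iterate} is at most $3^q$ times the product of the following: the sum of all entries of $G_h$, the maximal column sums of $G_{h+1},\dots,G_q$, and the maximal row sums of $G_0,\dots,G_{h-1}$. Where no projection is present, Lemma \ref{mean}(d) bounds these quantities. The $U_{j,j'}$ are nonnegative with row and column sums at most one, so Lemma \ref{mean}(c) gives
\begin{equation}\label{projected}
|\Pi_LU_{j,j'}e_l|^2\lesssim\sqrt L/m,\qquad\|U_{j,j'}\Pi_L\|_{HS}^2\lesssim L^{3/2},
\end{equation}
and likewise for $U_{j,j'}^T$.

For the first bound of the lemma take $h=0$. Summing over $j_q,\dots,j_2$ in turn gives a factor $C\delta$ each time, by \eqref{timesum}, and the sum over $j_1$ gives $\epsilon^2$. For the second take $h=0$ and sum over $j_1,\dots,j_q$ in turn.

For the third, note that $\sum_h\tau_h\ge t$. Split the sum according to an index $h$ with $\tau_h\ge t/(q+1)$. The entries of this $G_h$ add up to at most $C((q+1)/t)^{3/2}$. Now sum over $j_h,\dots,j_1$ and over $j_{h+1},\dots,j_q$, in those orders, using \eqref{timesum}. Powers of $q+1$ are absorbed in $C^q$.

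For the fourth, $G_q$ has a single row. We bound the product by all $q+1$ maximal row sums, which gives $C^qm^{-q-1}\prod_h\tau_h^{-1/2}$, and treat the longest gap in the same way. Transposition only reverses the order of the factors.
\end{proof}

\begin{lem}\label{noise}
Suppose that $\liminf\hat\beta_n>0$ and $\theta:=\eta\hat\beta_n\to0$. Then $t\to0$, the operator $W$ is almost surely compact, and $W_n\to W$ in law in the space of compact operators with the operator norm.
\end{lem}

\begin{proof}
By \eqref{params} we have $t\le\theta\to0$ and $\eta\to0$. Also
\begin{equation}\label{delta}
\delta=o(t),\qquad\epsilon^2/\sqrt t\le\delta,\qquad t\delta/\epsilon^2=\sqrt\theta.
\end{equation}

\emph{Step 1.} We show that for $1\le L,L'\le1/t$
\begin{equation}\label{blocks}
\begin{gathered}
\E\|\Pi_LF\Pi_{L'}\|\lesssim\epsilon(LL')^{3/8},\qquad\E\|F\Pi_L\|+\E\|\Pi_LF\|\lesssim\sqrt\delta\,L^{3/8},\\
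\E\|F\|\lesssim\sqrt\delta\,t^{-3/8}.
\end{gathered}
\end{equation}
For $\sum_{q\ge2}F_q$ these bounds hold with $\frac14$ in place of $\frac38$, by Lemma \ref{chaos} and $\delta=o(t)$. For $F_1$ the Hilbert-Schmidt norm is too large, and we use the fourth moment computation behind the noncommutative Khintchine inequality \cite{LP}.

Let each of $S,S'$ be the identity or one of the projections. Each of the three diagonals contributes to $SF_1S'$ a sum $Z=\sum_\iota\zeta_\iota x_\iota y_\iota^T$ over $\iota=(j,l)$. Here the $\zeta_\iota=N_j(l,l')$ are independent and centered, $x_\iota=SU_{M,j}e_l$ and $y_\iota=S'U_{j-1,0}^Te_{l'}$. Put
\[
\Gamma=\sum_\iota m\nu_j|y_\iota|^2x_\iota x_\iota^T,\qquad\Gamma'=\sum_\iota m\nu_j|x_\iota|^2y_\iota y_\iota^T.
\]
Only terms whose indices are equal in pairs contribute to $\E\Tr(Z^TZ)^2$. By \eqref{entries}, the two noncrossing pairings give at most $C\Tr\Gamma^2$ and $C\Tr\Gamma'^2$. The crossing pairing has terms $\<x_\iota,x_{\iota'}\>^2\<y_\iota,y_{\iota'}\>^2$ and obeys either bound. Since $\Tr\Gamma=\Tr\Gamma'$,
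\[
\E\|Z\|^4\lesssim(\|\Gamma\|+\|\Gamma'\|)\Tr\Gamma.
\]
The trace is at most the sum in \eqref{iterate} with $q=1$, so it obeys the bounds of Lemma \ref{chaos}. For fixed $j$ we have $\sum_lx_\iota x_\iota^T\le I$. Thus $\|\Gamma\|\lesssim\epsilon^2\sqrt{L'}\le\delta$ if $S'=\Pi_{L'}$, by \eqref{projected} and \eqref{delta}. If $S'=I$, then $\|\Gamma\|\lesssim\delta$ by Lemma \ref{mean}(d) and \eqref{timesum}. The same holds for $\Gamma'$ in terms of $S$. In the three cases of \eqref{blocks} we therefore bound $\E\|Z\|^4$ by constant multiples of $\epsilon^4LL'^{3/2}$ (taking $L\ge L'$, by symmetry), $\delta^2L^{3/2}$ and $\delta^2t^{-3/2}$. This proves \eqref{blocks}.

\emph{Step 2.} Let $L_*$ be the largest power of two not exceeding $1/t$. Decompose the identity into $\Pi_1$, the projections $\Pi_L-\Pi_{L/2}$ for $L=2,4,\dots,L_*$, and $I-\Pi_{L_*}$. On their ranges $K\gtrsim1$, $K\gtrsim L$ and $K\gtrsim1/t$ respectively. By \eqref{blocks} and \eqref{delta}, the corresponding blocks of $W_n$ have expected norm at most a constant times
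\[
(LL')^{-1/8},\qquad\theta^{1/4}L^{-1/8},\qquad\theta^{1/4}t^{1/8},
\]
according as $I-\Pi_{L_*}$ occurs on neither side, one side or both sides. Summing, for a fixed power of two $L$,
\[
\E\|W_n-\Pi_LW_n\Pi_L\|\le C(L^{-1/8}+\theta^{1/4}).
\]
Let the superscript $(k)$ denote compression to the span of $\phi_1,\dots,\phi_k$. Since $\rank\Pi_L\lesssim L^{3/2}$, we conclude that
\begin{equation}\label{tight}
\lim_{k\to\infty}\limsup_{n\to\infty}\E\|W_n-W_n^{(k)}\|=0.
\end{equation}

\emph{Step 3.} We show that, jointly for finitely many pairs $(i,i')$,
\begin{equation}\label{clt}
\epsilon^{-1}\<\phi_{n,i},F\phi_{n,i'}\>\stackrel d\to2\int\phi_i\phi_{i'}\,d\bb.
\end{equation}
By Lemma \ref{chaos}, the terms with $q\ge2$ contribute $O(\sqrt\delta)$ in $L^2(\PP)$. The remaining term is
\[
\epsilon^{-1}\sum_j\<U_{M,j}^T\phi_{n,i},N_jU_{j-1,0}\phi_{n,i'}\>.
\]
The vectors here have entries $O(m^{-1/2})$, and by \eqref{move} they are within $O(\sqrt t)$ of $\phi_{n,i}$ and $\phi_{n,i'}$. Also $\E\<x,N_jy\>^2\lesssim m\nu_j|x|^2\max_ly_l^2$. Choose $f,\tilde f\in C_c^\infty(0,\infty)$ within $\rho$ of $\phi_i,\phi_{i'}$, both in $L^2$ and uniformly. We may then replace the two vectors by the samples $f_n,\tilde f_n$, at a cost $O(\rho)+o(1)$ in $L^2(\PP)$.

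Expand $\<B_jf_n,B_j\tilde f_n\>$ in the centered entries $\dot a=a-\E a$ and $\dot b=b-\E b$. On the $O(m)$ sites involved, $\E a_{j,l}\sim\sqrt{\kappa_j}$ and $\E b_{j,l}\sim\sqrt n$. The quadratic terms contribute variance $O(\nu_j/(\beta_j\mu_j))=o(\nu_j)$ to $\<f_n,N_j\tilde f_n\>$. So, up to centered errors of variance $o(\nu_j)$ that are independent in $j$,
\[
\<f_n,N_j\tilde f_n\>=\frac2{m\sqrt{\mu_j}}\sum_l(f\tilde f)(l/m)\,(\dot a_{j,l}+\dot b_{j,l-1}).
\]
The right side has variance $4\nu_j(\int f^2\tilde f^2+o(1))$, and the fourth moments of its summands add up to $O(\nu_j^2/m)$. Lyapunov's theorem, applied to linear combinations and followed by $\rho\to0$, proves \eqref{clt}.

By \eqref{clt}, $W_n^{(k)}\to W^{(k)}$ in law for every $k$. Fatou's lemma and \eqref{tight} show that $W^{(k)}$ is a Cauchy sequence for the norm $\E\|\cdot\|$. Its limit is compact and has the same matrix as $W$, so it equals $W$. A second use of \eqref{tight} gives $W_n\to W$ in law.
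\end{proof}

We can now prove Theorem \ref{main}. Its hypotheses and \eqref{params} give $\theta\to0$, so Lemma \ref{noise} applies. The argument below uses only $\theta\to0$ and $\hat\beta_n\to\beta_0\in(0,\infty]$; we will need the case $\beta_0=\infty$ later.

By Skorokhod's theorem we may assume that $\|W_n-W\|\to0$ almost surely, with $Q_n$ defined by \eqref{Q}. Let $H$ be the operator with form $\<A^{1/2}f,(I-\beta_0^{-1/2}W)A^{1/2}f\>$. This is $H_{\beta_0}$ driven by $-\bb$, or $A$ if $\beta_0=\infty$. Since $W$ is compact, there is a random $z>0$ such that
\[
R:=zA^{-1}-\beta_0^{-1/2}W\ge-c_0/4.
\]
The operators $R_n=zK^{-1}-\hat\beta_n^{-1/2}W_n$ tend to $R$ in norm. By Lemma \ref{J}, $\<x,(J_n+R_n)x\>\ge c_0|x|^2/2$ for large $n$. The eigenvalues of $Q_n$ are real, so they all exceed $-z$.

A strongly convergent sequence of operators converges in norm after multiplication on the right by a compact operator. Hence $J_n^{-1}R_n\to R$ and $J_n^{-1}K^{-1/2}\to A^{-1/2}$ in norm. Extending the resolvent of $Q_n$ by zero, we obtain the norm convergence
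\begin{align*}
(Q_n+z)^{-1}&=K^{-1/2}(I+J_n^{-1}R_n)^{-1}J_n^{-1}K^{-1/2}\\
&\to A^{-1/2}(I+R)^{-1}A^{-1/2}=(H+z)^{-1}.
\end{align*}
Under norm convergence of compact operators the spectrum is upper semicontinuous, and nonzero eigenvalues are stable with their algebraic multiplicities \cite[section IV.3]{Kato}. All the eigenvalues here are nonnegative. So the $i$th smallest eigenvalue $z_{n,i}$ of $Q_n$ converges to the $i$th eigenvalue of $H$, for every $i$. Since
\begin{equation}\label{xi}
\xi_{n,i}=t^{-1}\log(1-tz_{n,i})
\end{equation}
and $t\to0$, both limits in the theorem follow.

Finally, $g(\alpha)^2=\alpha-O(1)$ gives $0\le\log(\mu_j/\hat\mu_j)\lesssim r_j/(n\beta_j)=s_j/(m\beta_j)$. The sum over $j$ is $o(t)$ when $n^{1/3}\min_j\beta_j\to\infty$. This proves the last assertion.\qed

\section{Proofs of Theorems \ref{sharp} and \ref{gauss}}
In this section the factors are identically distributed, and we drop the index $j$ where possible. Thus $\bar Y=I-sA_n$ with $s=t/M$, and $\hat\beta_n=M\beta$. We write $\wedge^kZ$ for the $k$th exterior power of a matrix $Z$; its entries are the $k\times k$ minors of $Z$. The matrix $\wedge^kP$ has nonnegative entries, and the logarithm of its largest eigenvalue is
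\[
\mathcal F_k=t(\xi_{n,1}+\dots+\xi_{n,k}).
\]

\subsection{Proof of Theorem \ref{sharp}}
The rows of $B$ are independent, so $Y$ is a sum of independent positive semidefinite matrices $C_l$ of rank one. The matrix $\wedge^kY$ is the compression of $\sum C_{l_1}\otimes\dots\otimes C_{l_k}$ to the antisymmetric tensors, and terms with a repeated index compress to zero. In the same expansion of $\wedge^k\bar Y$, those terms are positive semidefinite. Hence $0\le\E\wedge^kY\le\wedge^k\bar Y$ as symmetric matrices. By independence and the monotonicity of eigenvalues,
\begin{equation}\label{annealed}
\E e^{\mathcal F_k}\le\Tr(\E\wedge^kY)^M\le\Tr(\wedge^k\bar Y)^M\le\sum_{i_1<\dots<i_k}e^{-t(\alpha_{n,i_1}+\dots+\alpha_{n,i_k})}.
\end{equation}
On the other hand, let $\varrho_k=\phi_1^2+\dots+\phi_k^2$. The variational principle gives
\begin{equation}\label{kyfan}
\sum_{i\le k}\Lambda_i^{\beta_0}\le\sum_{i\le k}\alpha_i+\frac2{\sqrt{\beta_0}}\int\varrho_k\,d\bb.
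\end{equation}

Suppose that the convergence in the theorem holds, and pass to a subsequence with $t\to t_0\in(0,\infty]$. If $t_0=\infty$, then \eqref{annealed} with $k=1$ and Lemma \ref{mean}(c) give $\PP(\xi_{n,1}>0)\to0$. This is impossible, because $\PP(c-\Lambda_1^{\beta_0}>0)>0$ by \eqref{kyfan}.

Let $t_0<\infty$. In \eqref{annealed} we use Fatou's lemma and \eqref{kyfan} on the left, and dominated convergence on the right. This gives
\begin{align*}
\exp\Big(t_0ck-t_0\sum_{i\le k}\alpha_i+\frac{2t_0^2}{\beta_0}\int\varrho_k^2\Big)
&\le\sum_{i_1<\dots<i_k}e^{-t_0(\alpha_{i_1}+\dots+\alpha_{i_k})}\\
&\le e^{-t_0k\alpha_k}\prod_{i\ge1}\big(1+e^{t_0(\alpha_k-\alpha_i)}\big)\\
&\le2^k\exp\Big(-t_0\sum_{i\le k}\alpha_i+\sum_{i>k}e^{-t_0(\alpha_i-\alpha_k)}\Big).
\end{align*}
Since $\alpha_i\asymp i^{2/3}$, the last sum is $O(k)$. Hence $\int\varrho_k^2=O(k)$ as $k\to\infty$. But $\int x\varrho_k\le k\alpha_k$, so $\varrho_k$ has mass at least $k/2$ on $[0,2\alpha_k]$. By Cauchy-Schwarz, $\int\varrho_k^2\ge k^2/(8\alpha_k)\gtrsim k^{4/3}$, a contradiction.

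For the last assertion, note that $t\asymp Mn^{-2/3}$ when $\kappa=O(n)$. If $M=o(n^{2/3})$, Theorem \ref{main} applies. Otherwise $t\not\to0$ and the first assertion applies.\qed

\subsection{Proof of Theorem \ref{gauss} for short products}
By passing to subsequences, we may assume that either $t\to0$ or $t\ge t_0$ for some $t_0>0$. In each case it suffices to prove the limit law with some deterministic centerings that tend to $-\alpha_i$. The limiting marginals have the unique median $0$, so these centerings differ from the medians by $o((M\beta)^{-1/2})$.

Suppose $t\to0$. Here $\eta=\epsilon^2/t$, so $\theta=t\to0$. The argument at the end of section 2 applies with $\beta_0=\infty$. It gives a coupling in which $W_n\to W$ in norm and $z_{n,i}\to\alpha_i$ almost surely. By \eqref{Q} there is a unit vector $x$ with
\[
J_nx=\big(z_{n,i}K^{-1}+(M\beta)^{-1/2}W_n\big)x.
\]
Applying $J_n^{-1}$ shows that $(I-\alpha_iA^{-1})x\to0$, so $x\to\phi_i$ for a suitable sign. Now $J_n$ is diagonal, and for large $n$ its $i$th entry is $\bar z_{n,i}/\alpha_{n,i}$, where
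\[
\bar z_{n,i}=t^{-1}\big(1-(1-s\alpha_{n,i})^M\big)\to\alpha_i.
\]
The $i$th coordinate of the equation for $x$ gives
\[
\sqrt{M\beta}\,(\bar z_{n,i}-z_{n,i})=\alpha_{n,i}\frac{\<\phi_i,W_nx\>}{\<\phi_i,x\>}\to2\int\phi_i^2\,d\bb.
\]
By \eqref{xi} the theorem follows in this case, with the centering $t^{-1}\log(1-t\bar z_{n,i})$.

\subsection{Proof of Theorem \ref{gauss} for long products}
Suppose $t\ge t_0$ and fix $k$. Since $M$ may be arbitrarily large, we cannot ask that all the factors be well behaved. We will instead approximate $\mathcal F_k$ by a linear statistic through the Poincar\'e inequality. This requires control of only polynomially many factors at a time.

The polygamma formulas for the cumulants of $\log\chi_\alpha$ give
\begin{equation}\label{logchi}
\E\log^2(\chi_\alpha/\sqrt\alpha)\lesssim\alpha^{-1}+\alpha^{-2}.
\end{equation}
They also show that, as $\alpha\to\infty$, $\Var\log\chi_\alpha\sim1/(2\alpha)$ and the fourth central moment is $O(\alpha^{-2})$. By \eqref{logchi} and our hypotheses, the logarithm of each nonzero entry of $B_j/\sqrt{\hat\mu}$ has $L^2$ norm at most $n^C$.

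Extend $(Y_j)$ to $j\in\mathbb Z$ with period $M$. Let $w_j$ be the unit Perron vector of $\wedge^k(Y_j\cdots Y_{j-M+1})$. It is the wedge product of the top $k$ eigenvectors of $Y_j\cdots Y_{j-M+1}$, and it is proportional to $(\wedge^kY_j)w_{j-1}$. Fix a large $p$. In Steps 1--3 we work on a \emph{good event} of probability $1-O(n^{-p})$, and all $o(1)$ terms are uniform on it.

\emph{Step 1: blocks.} Let $h=\lfloor t_0/s\rfloor$. Then $h\le M$, $h\le n^C$ and $hs\to t_0$. A \emph{block} $Z$ is a product of $h$ consecutive factors. These factors are independent, so Lemma \ref{chaos} applies to $Z$, with $\delta\lesssim\eta\lesssim n^{-\gamma}$. We use it with high moments, together with Lemma \ref{mean}(d). Outside an event of probability smaller than any power of $n$,
\begin{equation}\label{good}
\|Z-\bar Y^h\|\le n^{-\gamma/4},\qquad\max_l|e_l^TZ|\lesssim m^{-1/2},\qquad\max_{l\ge n/3}|e_l^TZ|\le e^{-\sqrt n}.
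\end{equation}
The last bound needs a separate argument. Since $Z$ has nonnegative entries, $\E|e_l^TZ|\le(\bar Y^h\mathbf 1)_l$. This is the probability that the killed walk with kernel $\bar Y$, started at $l$, survives $h$ steps. At each step the walk jumps with probability $O(r)$, and $hr\asymp m^2$. So it makes $n/6$ or more jumps with probability at most $e^{-n}$. At sites above $n/6$ it is killed with probability at least $u_l\gtrsim r$ per step. Hence $(\bar Y^h\mathbf 1)_l\le e^{-cm^2}$ for $l\ge n/3$, and Markov's inequality applies.

\emph{Step 2: the Perron vector.} Let $\psi=\phi_{n,1}\wedge\dots\wedge\phi_{n,k}$. We claim that on the good event
\begin{equation}\label{align}
w_{-h}=\pm\psi+o(1).
\end{equation}

We begin with a crude bound. Suppose two $k$-subsets of $\{1,\dots,n\}$ are equal or differ by moving one element one step. Then the corresponding entry of $\wedge^kY_j$ is at least a monomial of degree $2k$ in the nonzero entries of $B_j/\sqrt{\hat\mu}$. Any two $k$-subsets are joined by $kn$ such moves. Apply Markov's inequality to the logarithms of the entries of $kn$ consecutive factors. With probability at least $1-n^{-p}$, all entries of the $k$th exterior power of their product lie between $e^{-n^C}$ and $e^{n^C}$, where $C$ depends on $p$. Hence there is $C_1$ such that, for any given $j$, with that probability all entries of $w_j$ are at least $\zeta=e^{-n^{C_1}}$.

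Let $N=\lceil n^{C_1+1}\rceil$. We include in the good event this bound for $x=w_{-(N+1)h}$, and the bounds \eqref{good} for the $N+1$ blocks that follow that time. Divide the $k$th exterior power of each block by the largest eigenvalue of $\wedge^k\bar Y^h$. By Lemma \ref{mean}(b), the result $\mathcal Z$ is within $\rho=Cn^{-\gamma/4}$ of a symmetric matrix that fixes $\psi$ and has norm at most $\vartheta$ on $\psi^\perp$. Here $\vartheta<1$ does not depend on $n$. Consequently $\mathcal Z$ preserves the cone
\[
\{y:\ |y-\<y,\psi\>\psi|\le\sqrt\rho\,\<y,\psi\>\},
\]
and on this cone $\<\mathcal Zy,\psi\>\ge(1-2\rho)\<y,\psi\>$. Moreover $\|\wedge^2\mathcal Z\|\le(1+\rho)(\vartheta+\rho)$.

Let $\mathcal P$ be the product of the first $N$ of these matrices, so that $w_{-h}$ is proportional to $\mathcal Px$. Then $\mathcal P\psi$ lies in the cone and has norm at least $(1-2\rho)^N$. The entries of $\mathcal P$ are nonnegative and those of $\psi$ are at most one in absolute value, so $|\mathcal Px|\ge\zeta|\mathcal P\psi|$. Therefore
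\[
\frac{|\mathcal Px\wedge\mathcal P\psi|}{|\mathcal Px|\,|\mathcal P\psi|}\le\frac1\zeta\left(\frac{(1+\rho)(\vartheta+\rho)}{(1-2\rho)^2}\right)^N\to0.
\]
The left side is the sine of the angle between $\mathcal Px$ and $\mathcal P\psi$, which proves \eqref{align}.

\emph{Step 3: the gradient.} Call a vector \emph{$i$-regular} if it equals $\phi_{n,i}+o(1)$ in Euclidean norm and has entries $O(m^{-1/2})$. By \eqref{align}, the subspace represented by $w_{-h}$ has a basis of the form $\phi_{n,i}+o(1)$, $i\le k$. Apply the block $Y_0\cdots Y_{1-h}$ to this basis and divide the $i$th vector by $(1-s\alpha_{n,i})^h$. We obtain an $n\times k$ matrix $\Psi$ whose columns have wedge product proportional to $w_0$. By \eqref{good}, its $i$th column is $i$-regular and its entries in rows $l\ge n/3$ are $O(e^{-\sqrt n})$.

The same argument for the reversed sequence gives a matrix $\Psi'$ with these properties that represents the Perron vector of $\wedge^k(Y_2\cdots Y_MY_1)$. For a variation of the first factor, the formula for the derivative of a simple eigenvalue reads
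\begin{equation}\label{deriv}
\partial\mathcal F_k=\Tr\big[(\Psi'^TX_1\Psi)^{-1}\Psi'^T(\partial X_1)\Psi\big].
\end{equation}

Since $\beta^{-1/2}\le n^{1/3}$, we may also include in the good event that the entries $a_l,b_l$ of $B=B_1$ are within $n^{5/12}$ of $\sqrt{\kappa-l+1}$ and $\sqrt{n-l}$. Lemma \ref{mean}(a), applied to $\phi_{n,i}$, then shows that $i$-regularity is preserved by a shift of one site and by multiplication by $(a_l/\sqrt\kappa)_l$ or $(b_l/\sqrt n)_l$. Hence it is preserved by $B/\sqrt\mu$, and so $\Psi'^TX_1\Psi=\mu(I+o(1))$. For fixed $v,v'$,
\[
\frac{\partial\<v',X_1v\>}{\partial\log a_l}=a_lv'_l(Bv)_l+a_lv_l(Bv')_l,\qquad
\frac{\partial\<v',X_1v\>}{\partial\log b_l}=b_lv'_l(Bv)_{l+1}+b_lv_l(Bv')_{l+1}.
\]
The entrywise product of an $i$-regular and an $i'$-regular vector is within $o(m^{-1/2})$ of $(\phi_{n,i}(l)\phi_{n,i'}(l))_l$, a vector of norm $O(m^{-1/2})$. Put $\varrho(l)=\sum_{i\le k}\phi_{n,i}(l)^2$. Then \eqref{deriv} gives, in Euclidean norm,
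\begin{equation}\label{grad}
\begin{split}
\Big(\frac{\partial\mathcal F_k}{\partial\log a_l}\Big)_l&=2\sqrt{\kappa/\mu}\,\big(\varrho+o(m^{-1/2})\big),\\
\Big(\frac{\partial\mathcal F_k}{\partial\log b_l}\Big)_l&=2\sqrt{n/\mu}\,\big(\varrho+o(m^{-1/2})\big).
\end{split}
\end{equation}
For $l>n/2$ both derivatives are $O(e^{-\sqrt n})$.

Off the good event these derivatives still lie in $[0,2]$. Indeed, the entries of $\wedge^kP$ are polynomials with nonnegative coefficients and degree at most two in each variable, and the Perron vectors are nonnegative.

\emph{Step 4: the fluctuations.} Let
\[
\mathcal G_k=\frac2{\sqrt\mu}\sum_{j=1}^M\sum_{l\le n/2}\varrho(l)\big(\sqrt\kappa\log a_{j,l}+\sqrt n\log b_{j,l}\big).
\]
A real random variable $y$ with a log-concave density satisfies $\Var f(y)\le12\Var(y)\,\E f'(y)^2$ \cite[section 4]{Bob}, and this inequality tensorizes. We apply it to the variables $\log a_{j,l}$ and $\log b_{j,l}$, whose densities are log-concave. By \eqref{logchi}, their variances are $O(1/(\beta\kappa))$ and $O(1/(\beta n))$ respectively for $l\le n/2$, and $O(n/\beta)$ for all $l$. The spectrum of $P$ is invariant under cyclic permutations of the factors, so every $j$ contributes the same amount as $j=1$. Step 3 now gives
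\[
\Var(\mathcal F_k-\mathcal G_k)\le M\Big[o\Big(\frac1{m\beta\mu}\Big)+\frac{Cn^2}\beta\big(e^{-\sqrt n}+n^{-p}\big)\Big].
\]
Since $\epsilon^2=M/(m\beta\mu)$ and $\mu\le4n^{1/\gamma}$, this is $o(\epsilon^2)$ once $p$ is large.

Put $\mathcal F_0=\mathcal G_0=0$. The differences $(\mathcal G_i-\mathcal G_{i-1})/\epsilon$ are sums of independent variables. By Lemma \ref{mean}(b) their covariances tend to $4\int\phi_i^2\phi_{i'}^2$, and the fourth central moments of their summands add up to $O(1/(mM))$. We have $t\xi_{n,i}=\mathcal F_i-\mathcal F_{i-1}$ and $t/\epsilon=\sqrt{M\beta}$. Lyapunov's theorem therefore gives the stated limit law, with the centering $\E\xi_{n,i}$.

\emph{Step 5: the centering.} We have $\mathcal F_k=\sum_{j=1}^M\log|(\wedge^kY_j)w_{j-1}|$, and the terms are identically distributed. Hence
\[
\E\mathcal F_k=\frac Mh\,\E\log\big|\wedge^k(Y_0\cdots Y_{1-h})\,w_{-h}\big|.
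\]
On the good event the logarithm equals $-t_0(\alpha_1+\dots+\alpha_k)+o(1)$, by \eqref{good} and \eqref{align}. In general, $|(\wedge^kY_j)w_{j-1}|$ lies between the smallest diagonal entry of $\wedge^kY_j$ and $\|Y_j\|^k$. So the logarithm has $L^2$ norm at most $n^C$, with $C$ independent of $p$, and the complement of the good event contributes $o(1)$ for large $p$. As $M/h\sim t/t_0$, we get $\E\xi_{n,i}\to-\alpha_i$. This completes the proof of Theorem \ref{gauss}.\qed

\section{Some remarks}
For identically distributed factors with $M\asymp n^{2/3}$, $\kappa=O(n)$ and $\beta=\beta_0/M$, the bounds of Lemma \ref{chaos} no longer make the higher chaos terms small. This is the intermediate disorder scaling of \cite{AKQ}. We expect $P$ to converge to the propagator of a stochastic heat equation on the half-line with a linear potential, but we have not proved this. Theorem \ref{sharp} shows that the rescaled eigenvalues cannot converge jointly to a translated Airy process. It makes no claim about the law of the largest eigenvalue alone.

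Theorem \ref{gauss} is restricted to identically distributed factors. If the ratios $\kappa_j/n$ vary along a long product, the mean factors have different leading eigenvectors, and we expect the covariance to depend on the order of the factors.

Finally, our theorems concern the tridiagonal matrices themselves. The spectrum of a product depends on the eigenvectors of its factors, so even for $\beta=1,2,4$ they are not statements about products of Wishart matrices.

\end{document}
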